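# WHICH SOURCES COME OUT FIRST? A CRITICAL STEP SIZE IN BLIND SOURCE EXTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The extraction algorithm of Cruces, Cichocki and Castedo is a damped, sign-corrected form of kurtosis FastICA, and it is reported to find the sources of largest absolute kurtosis first. We ask whether this holds when the kurtoses have both signs. For exact cumulants of real, whitened, noise-free mixtures, the answer changes abruptly at the step size $\mu_c=1-1/\sqrt3$, which lies inside the stability range $\mu<1/2$.

With one output and $\mu\le\mu_c$, we identify the extracted source exactly for every generic start of large enough norm. A source opposite in sign to $N-1$ others, whose kurtoses are of order one, then needs a kurtosis of order $N$ to come out first from a random start. For $\mu>\mu_c$, order $\log N$ is enough.

For a fixed number of outputs and of strong sources, in a large weak background of one sign, we obtain an asymptotic selection law, valid when the outputs select distinct strong sources. Sources are ranked by the escape rate of a cubic polynomial, and above $\mu_c$ this ranking is not monotone in the kurtosis.

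## 1. INTRODUCTION

Blind Source Extraction (BSE) recovers a few independent sources from a linear mixture of many. Its usefulness therefore depends on *which* sources it returns. Cruces, Cichocki and Castedo [1] proposed a BSE algorithm that extracts a group of sources at once, and proved that it is locally stable for step sizes $\mu<1/2$. They observed in simulations that the choice of sources balances large absolute kurtosis against large initial weight, as in FastICA [2]. For one output their algorithm differs from FastICA by a damping, a normalization and a sign, and they regarded the last two differences as unimportant.

For FastICA the balance is known. The winner maximizes $|\kappa_a|v_a^2$, where $\kappa_a$ is the kurtosis of source $a$ and $v_a$ is its initial weight [2, 3, 4]. Its attractive fixed points are all true solutions [5], and step sizes that give monotone ascent of normalized iterations are studied in [6]. More recent work relates basin sizes to kurtosis [7] and derives greedy selection laws for gradient dynamics of tensor models [8, 9]. These selection rules are monotone in the strength of a source. Cubic maps have been used to study gradient descent with large steps [10], but we know of no selection law of the kind proved here.

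In this paper we determine the balance for the algorithm of [1]. With kurtoses of both signs, its three differences from FastICA combine to produce a sharp transition in the step size. Under the step rule of [1], whose parameter is $\eta$, the transition occurs at $\eta=1/\sqrt3$.

Let the whitened observations be an orthogonal transform of $N$ independent real components of unit variance, with kurtoses $\kappa_1,\dots,\kappa_N$. Some components may be Gaussian. We work in the coordinates of these components and put $K=\mathrm{diag}(\kappa_a)$. With exact cumulants, the algorithm of [1, Table 1] for $E$ outputs updates an $N\times E$ matrix $V$ by

$$V'=(1-\mu_n)V+\mu_nKW^{\circ3}S,\qquad W=V(V^TV)^{-1}. \tag{1}$$

A prime denotes the next iterate and $W^{\circ3}$ is the entrywise cube. The output cross-cumulant matrix is $C=W^TKW^{\circ3}$, and $S=\mathrm{diag}(s_i)$ with $s_i=\mathrm{sign}\,C_{ii}$, ties being broken arbitrarily. The columns of $V$ are not normalized. Output $i$ *extracts* source $a$ if column $i$ of $W$, divided by its norm, tends to $\pm e_a$. Note that (1) is unchanged by $K\to-K$.

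The step is either a constant $\mu_n=\mu\in(0,1)$ or the rule of [1],

$$\mu_n=\min\Big\{\mu,\ \frac{\eta}{1+\eta\|C\|}\Big\},\qquad \mu=\frac{2\eta}{1+3\eta},$$

for which we assume $1/3<\eta<1$. All our results cover both choices, through three properties:

- (S1) $c/(1+\|C\|)\le\mu_n\le\mu$ for a constant $c>0$.
- (S2) $\mu_n=\mu$ whenever $\|C\|$ is below a positive constant.
- (S3) If $\|C\|\le1$, then $\mu_n=\mu$ or $\mu_n\ge1/4$.

Throughout, $\Lambda=(1-\mu)^{-4}$ and $\mu_c=1-1/\sqrt3\approx0.4226$, so that $\mu\le\mu_c$ means $\Lambda\le9$. "With high probability" (w.h.p.) refers to $N\to\infty$.

Section 2 solves the one-output problem for $\mu\le\mu_c$. Section 3 constructs the function that ranks the sources, and Section 4 shows that $\mu_c$ is sharp. Section 5 treats groups. Examples and conclusions follow in Sections 6 and 7.

## 2. ONE OUTPUT BELOW THE CRITICAL STEP

Let $E=1$. Write $v$ for the iterate, $s$ for its sign and $t=\mu_n$, and define

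$$\omega_a=\frac{v_a^2}{\|v\|^2},\qquad u_a=\frac{s\kappa_av_a^2}{\|v\|^6},\qquad k=\sum_a\omega_au_a=|C|.$$

Then (1) and Jensen's inequality give

$$v_a'=(1-t+tu_a)v_a,\qquad D:=\frac{\|v'\|}{\|v\|}\ge1-t+tk. \tag{2}$$

If the sign does not change, then

$$u_a'=u_a(1-t+tu_a)^2/D^6. \tag{3}$$

**Lemma 1** *Source $a$ is extracted in either of the following cases.*

*(a) From some iteration on, $s$ is constant, $u_a>0$, and for a fixed $\gamma\in[0,1)$,*

$$|1-t+tu_b|\le1-t+\gamma tu_a\quad\text{for all }b\ne a. \tag{4}$$

*(b) At some iteration, $u_a>|u_b|$ for all $b\neq a$, and $\omega_au_a\ge\sum_{u_b<0}\omega_b|u_b|$.*

**Proof:** (a) Each step multiplies every ratio $|v_b/v_a|$ by at most

$$1-\frac{(1-\gamma)tu_a}{1-t+tu_a}.$$

In particular $\omega_a$ does not decrease. Also $k\le u_a$ and $D\le1-t+tu_a$.

If $u_a\to0$, then (S2) gives $\|v\|\to0$, whence $u_a=|\kappa_a|\omega_a/\|v\|^4\to\infty$, which is absurd. So $u_a$ exceeds a positive constant infinitely often. By (S1), so does $tu_a$. All the ratios therefore tend to zero.

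(b) Choose $\gamma<1$ with $|u_b|\le\gamma u_a$ for $b\ne a$. Then (4) holds at this step, and every nonzero ratio $|v_b/v_a|$ strictly decreases. Both hypotheses persist with the same $\gamma$, the second one strictly, so $s$ stays constant. Now apply (a). □

**Theorem 1** *Let $E=1$ and $\mu\le\mu_c$. Suppose that initially $C\neq0$, with sign $s$, and that*

$$s\kappa_bv_b^2\ge-B\|v\|^6\quad\text{for all }b,\qquad B=\frac{4(1-\mu)}{3\mu}. \tag{5}$$

*Then the sign never changes. If the initial scores $s\kappa_av_a^2$ have a unique maximizer, that source is extracted.*

Since $B>1$, condition (5) holds for every start with $\|v\|^4\ge\max_b|\kappa_b|$.

**Proof:** We show that the conditions $k>0$ and $u_b\ge-B$ are preserved. For $u_b\in[-B,0]$ put $x=tu_b/(1-t)$. As $t\le\mu$, we have $x\in[-4/3,0]$, so

$$|1-t+tu_b|\le1-t. \tag{6}$$

The positive terms of $\sum_bs\kappa_bv_b^4$ are thus multiplied by at least $(1-t)^4$, and the negative terms by at most $(1-t)^4$. Hence the sum stays positive and (3) applies.

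If $k\ge1$, then $D\ge1$, and (6) gives $|u_b'|\le|u_b|$. If $k<1$, we use $D\ge1-t$ and the bound $|x|(1+x)^2\le4/27$ on $[-4/3,0]$:

$$|u_b'|\le\frac{4}{27\,t(1-t)^3}\le\frac{4}{27\,\mu(1-\mu)^3}=\frac{\Lambda}{9}B\le B.$$

The second inequality follows from (S3), because $t(1-t)^3$ decreases on $[1/4,1]$. This proves the invariance.

Let $a$ be the maximizer, and choose $\gamma\in[0,1)$ with $u_b\le\gamma u_a$ for $b\ne a$. Then (4) holds for $u_b\ge0$ directly, and for $u_b<0$ by (6). The inequality $u_b\le\gamma u_a$ is preserved, so Lemma 1(a) applies. □

The initial sign is a vote, $\mathrm{sign}\sum_b\kappa_bv_b^4$, and a source on the losing side cannot be extracted. Combined with deflation, this can place the most interesting source near the end of the list.

**Corollary 1** *Let $E=1$ and $\mu\le\mu_c$. Suppose that $\kappa_1$ is opposite in sign to all other kurtoses, whose moduli are at least $c_0>0$. Extract the sources successively with exact deflation, each time from an independent uniformly distributed direction with $\|v\|^4\ge\max_b|\kappa_b|$. The probability that source 1 comes out while at least $n$ others remain is at most*

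$$\sum_{j\ge n}\Big(e^{-2j/105}+e^{-\frac12\sqrt{c_0j/|\kappa_1|}}\Big),$$

*a bound that does not depend on $N$.*

**Proof:** With $j$ other sources left, Theorem 1 requires $|\kappa_1|g_0^4>c_0\sum_{b=1}^jg_b^4$, where the $g_b$ are independent standard Gaussians. The lower-tail bound for sums of nonnegative variables, with $\mathbb Eg^4=3$ and $\mathbb Eg^8=105$, gives $P(\sum_bg_b^4<j)\le e^{-2j/105}$. Otherwise $g_0^2>\sqrt{c_0j/|\kappa_1|}$, and we use $P(|g_0|>x)\le e^{-x^2/2}$. □

## 3. THE BALANCE FUNCTION

Suppose that $t=\mu$ and $D\approx1-\mu$, as happens while no source carries much of $\|v\|$. By (3), each quantity $\mu u_a/(1-\mu)$ then follows the polynomial

$$f(x)=\Lambda x(1+x)^2 .$$

We use two classical objects attached to $f$ [11, §§8–9]:

$$\Phi(x)=\lim_{n\to\infty}f^n(\Lambda^{-n}x),\qquad \Gamma(x)=\lim_{n\to\infty}3^{-n}\log^+|f^n(x)|.$$

The first limit is locally uniform. The Poincaré function $\Phi$ is entire, with $\Phi(0)=0$, $\Phi'(0)=1$ and $\Phi(\Lambda x)=f(\Phi(x))$. The Green function $\Gamma$ is continuous, is positive and harmonic at points with unbounded orbit, and is zero elsewhere. It satisfies $\Gamma\circ f=3\Gamma$, and $\Gamma(x)-\log^+|x|$ is bounded.

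We define the *balance function* on the real line by $H=\Gamma\circ\Phi$. It satisfies

$$H(\Lambda x)=3H(x),\qquad \log^+|\Phi(\Lambda^jx)|=3^jH(x)+O(1). \tag{7}$$

**Lemma 2** *The function $H$ is positive and strictly increasing on $(0,\infty)$, and its positive level sets in $\mathbb R$ have measure zero. Moreover:*

*(a) If $\mu\le\mu_c$, then $H=0$ on $(-\infty,0]$.*

*(b) If $\mu>\mu_c$, then almost every $x<0$ has an unbounded orbit under $f$. The zeros of $H$ in $(-\infty,0)$ form an unbounded set of measure zero.*

**Proof:** On each component of $\{H>0\}$, the function $H$ is real analytic. It is not constant there, since it vanishes at an endpoint. This gives the claim on level sets. On $(0,\infty)$, the map $f$ is increasing and $f(x)\ge\Lambda x$. So $H$ is positive and nondecreasing there, hence strictly increasing.

If $\Lambda\le9$, the interval $[-4/3,0]$ is invariant under $f$. This gives (a).

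For (b), put $\lambda=\sqrt\Lambda>3$ and $\nu=\lambda+1$. The substitution $x=-(\nu/\lambda)\theta^2$ turns $f$ into $p(\theta)=\lambda\theta-\nu\theta^3$. All points with $|\theta|>1$ escape. Direct expansion gives

$$q(\theta):=\frac{1-p^2}{1-\theta^2}=(\nu\theta^2+1)^2-\nu^2\theta^2,$$

$$\Big(\frac{dp}{d\theta}\Big)^2-9q=\lambda^2-9+3\nu(\lambda-3)\theta^2>0.$$

Thus, where $\theta$ and $p(\theta)$ both lie in $(-1,1)$, the map expands the measure $d\theta/\sqrt{1-\theta^2}$ by at least $3/\gamma$, for some $\gamma<1$. Each point has at most three preimages. The points that stay in $[-1,1]$ for $n$ steps therefore have measure at most $\pi\gamma^n$.

So the bounded orbits form a null set, and so does its preimage under the nonconstant analytic function $\Phi$. It follows that $\Phi$ is unbounded below on $(-\infty,0)$ and takes the value $-1$ there. As $f(-1)=0$, the function $H$ has a negative zero. By (7), it has an unbounded set of them. □

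The next lemma connects $\Phi$ with perturbed recursions.

**Lemma 3** *Let*

$$\xi_{n+1}=\xi_n+\sigma\Lambda^{n-n_0}(\xi_n+e_n)^3,\qquad |e_n|\le\delta(1+|\xi_n|).$$

*Fix $J\ge0$, and keep $\sigma$ and $\xi_0$ bounded. As $n_0\to\infty$ and $\delta\to0$, the iterates stay bounded for $n\le n_0+J$, and*

$$\sigma\Lambda^J\xi_{n_0+J}^2-\Phi(\Lambda^J\sigma\xi_0^2)\to0.$$

**Proof:** For large fixed $l$, the steps before $n_0-l$ move $\xi$ by $O(\Lambda^{-l})$ in total. The remaining $l+J$ steps converge, as $\delta\to0$, to the unperturbed recursion. In that recursion $\sigma\Lambda^{n-n_0}\xi_n^2$ follows $f$ exactly. Hence the quantity of interest is

$$f^{l+J}\big(\Lambda^{-l}\sigma(\xi_0+O(\Lambda^{-l}))^2\big)+o(1).$$

Now let $l\to\infty$. □

## 4. SHARPNESS OF THE CRITICAL STEP

From now on the start is $V^{(0)}=g/\sqrt N$, where $g$ has independent standard Gaussian entries. This law is rotation invariant, so it requires no knowledge of the mixture. As long as all steps equal $\mu$, the matrix $X=\sqrt N(1-\mu)^{-n}V^{(n)}$ starts at $g$ and satisfies

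$$X'=X+\tau_nKZ^{\circ3}S,\qquad Z=X\Big(\frac{X^TX}{N}\Big)^{-1},\qquad \tau_n=\frac{\mu\Lambda^n}{(1-\mu)N}. \tag{8}$$

**Theorem 2** *Let $E=1$ and fix $\mu$. Suppose that $\kappa_2,\dots,\kappa_N$ have a common sign and moduli in a fixed compact subset of $(0,\infty)$, and that $\kappa_1$ has the opposite sign. Let $P_N$ be the probability that source 1 is extracted.*

*(a) If $\mu\le\mu_c$, then $P_N\to0$ when $|\kappa_1|/N\to0$, and $P_N\to1$ when $|\kappa_1|/N\to\infty$.*

*(b) If $\mu>\mu_c$, then $P_N\to0$ when $|\kappa_1|/\log N\to0$, and $P_N\to1$ when $|\kappa_1|/\log N\to\infty$.*

**Proof:** By symmetry, take $\kappa_1<0$. Suppose that $|\kappa_1|$ exceeds all other moduli and that $s=-1$ at some iteration. Then $|\kappa_1|v_1^4\ge\sum_{b\ge2}\kappa_bv_b^4$, which implies both hypotheses of Lemma 1(b). So source 1 is extracted. If $|\kappa_1|/N\to\infty$, this happens w.h.p. at the start, for any $\mu$.

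If $|\kappa_1|=o(N)$, then w.h.p. $s=+1$ initially and (5) holds. Theorem 1 completes (a).

If $|\kappa_1|=o(\log N)$, then w.h.p. $\max_{b\ge2}g_b^2\ge\log N$, and the source maximizing $\kappa_bg_b^2$ satisfies Lemma 1(b). This proves the first half of (b).

For the second half it suffices to show that, w.h.p., the sign does not stay $+1$ forever. Suppose that it does. Put

$$q=|u_1|,\qquad u_*=\max_{b\ge2}u_b,\qquad M=1+u_*,\qquad Q=q/M^2.$$

*Step 1: $Q$ never exceeds a constant $Q_0$.* Here $\gtrsim$ hides constants that depend only on the step rule. Let $L=1+tu_*$, so that $L\le M$. Since $k\le u_*$, (S1) gives $t\gtrsim L/M$.

If $Q$ is large, then $tq\gtrsim QL$ is large. The factor of source 1 in (2) then has modulus at least $tq/2$, while all other factors lie in $(0,L]$. Thus every ratio $|v_1/v_b|$ at least doubles, and $q'/u_*'\ge q/u_*\ge2$.

Because the sign is still $+1$ after the step, $\omega_1'q'\le u_*'$, so $\omega_1'\le1/2$. The other sources therefore supply at least half of $D^2$, and

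$$(1-\mu)^2\le D^2\le2L^2.$$

By (3), $q'\ge t^2q^3/(4D^6)$ and $M'\le1+ML^2/D^6$. Hence

$$Q'\gtrsim t^2q^3\min\Big\{\frac1{D^6},\frac{D^6}{M^2L^4}\Big\}\gtrsim q^3\min\Big\{\frac1{M^2L^4},\frac1{M^4L^2}\Big\}\ge Q^3.$$

So a large $Q$ stays large, and the ratios double forever. This contradicts $\omega_1'\le1/2$.

*Step 2: $Q$ does exceed $Q_0$.* Passing to subsequences, we may assume that $|\kappa_1|/N$ has a finite limit. If the limit is zero, choose $n_0$ with $\tau_{n_0}|\kappa_1|\in[1,\Lambda)$. If it is positive, take $n_0=0$. In both cases we may assume $\tau_{n_0}|\kappa_1|\to\tau>0$.

Fix $J$ and $g_1$. W.h.p. $\max_bg_b^2\le3\log N$, so for $b\ge2$,

$$\tau_n\kappa_bg_b^2=O\big(\Lambda^{n-n_0}\log N/|\kappa_1|\big).$$

These terms have sum $o(1)$ over $n\le n_0+J$. Induction in (8) now shows, for such $n$, that

- $X_b=g_b(1+o(1))$ uniformly in $b\ge2$;
- $X_1$ is bounded, by Lemma 3 or because there are only $J$ steps;
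- $\|X\|^2/N=1+o(1)$ and $u_*=o(1)$, so that $\mu_n=\mu$ by (S2).

At time $n_0+J$, the quantity $\mu u_1/(1-\mu)$ therefore converges to $f^J(x)$. Here $x=\Phi(-\tau g_1^2)$ in the first case, by Lemma 3, and $x=-\tau g_1^2$ in the second. By Lemma 2(b), $|f^J(x)|\to\infty$ as $J\to\infty$, for almost every $g_1$. Since $M=1+o(1)$, a large $J$ gives $Q>Q_0$, contradicting Step 1. □

## 5. EXTRACTION IN GROUPS

We now allow several outputs. We first give a deterministic condition for extraction. It applies even when the chosen sources still carry a tiny fraction of the output power.

### 5.1. Capture of a Group

**Lemma 4** *Let $a_1,\dots,a_E$ be distinct non-Gaussian sources, and put $\mathcal K=\sum_b|\kappa_b|/\min_i|\kappa_{a_i}|$. Suppose that at some iteration column $i$ of $V$ is a nonzero multiple of $r_i+\alpha_ie_{a_i}$, where $\alpha_i>0$, $\|r_i\|=1$, $(r_i)_{a_i}=0$, and*

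$$\|r_i\|_\infty\le\epsilon\alpha_i,\qquad |r_i^Tr_j|\le\epsilon\alpha_i\quad(j\ne i).$$

*If $\epsilon\mathcal K$ is below a constant depending only on $E$, then output $i$ extracts source $a_i$ for every $i$.*

**Proof:** Changing column signs, we take the multiples to be positive. We claim that every later column has the form $v_i=c_ip_i$, with $c_i'=(1-\mu_n)c_i$ and

$$p_i=r_i+\beta_i(e_{a_i}+\zeta_i),\qquad \beta_i\ge\alpha_i,\quad \|\zeta_i\|_1\le\epsilon,\quad(\zeta_i)_{a_i}=0. \tag{9}$$

Assume (9). Then $\|p_i\|\asymp1+\beta_i$, and expanding the inner product gives $|p_i^Tp_j|=O(\epsilon\beta_i(1+\beta_j))$ for $j\ne i$. Put $\hat p_i=p_i/\|p_i\|$ and $\ell_i=\beta_i/\|p_i\|$. In the maximum norm,

$$\hat p_i=\ell_i(e_{a_i}+O(\epsilon)),\qquad |\hat p_i^T\hat p_j|=O(\epsilon\ell_i)\quad(j\neq i).$$

So column $i$ of the inverse Gram matrix of the $\hat p_j$ differs from that of the identity by $O(\epsilon\ell_i)$. Column $i$ of $W$ therefore satisfies

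$$\|v_i\|\,w_i=\ell_i(e_{a_i}+O(\epsilon)).$$

It follows that $s_i=\mathrm{sign}\,\kappa_{a_i}$, and that $s_iKw_i^{\circ3}$ is a positive multiple of $e_{a_i}+\tilde\zeta_i$, with $(\tilde\zeta_i)_{a_i}=0$ and $\|\tilde\zeta_i\|_1=O(\mathcal K\epsilon^3)\le\epsilon$. The update increases $\beta_i$ and replaces $\zeta_i$ by a convex combination of $\zeta_i$ and $\tilde\zeta_i$. This proves the claim.

If $\sum_n\mu_n$ were finite, the $c_i$ would be bounded below. Then $\|C\|$ would be bounded, and (S1) would bound $\mu_n$ below. So $\sum_n\mu_n=\infty$. If some $\beta_i$ were bounded, then $v_i$ would be bounded, and each step would add at least a constant times $\mu_n$ to $\beta_i$. So every $\beta_i$ tends to infinity.

Let $\delta=\limsup_n\max_i\|\zeta_i\|_1\le\epsilon$. The terms $r_i/\beta_i$ now vanish in the limit, so $\limsup_n\|\tilde\zeta_i\|_1=O(\mathcal K\delta^3)$. Each $\zeta_i$ is a weighted average of the past $\tilde\zeta_i$ and its initial value, with total weight $\beta_i\to\infty$. Thus $\delta=O(\mathcal K\delta^3)$, which forces $\delta=0$. □

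### 5.2. The Selection Law

Fix $E$, $\mu$ and $m$ *strong* sources with nonzero kurtoses $\kappa_1,\dots,\kappa_m$. The other sources form a *background*, whose kurtoses satisfy

$$0\le\kappa_b=o(1/\log N)\ \text{uniformly},\qquad \Sigma:=\sum_{b>m}\kappa_b\to\infty,\qquad \Sigma=N^{o(1)}. \tag{10}$$

For example, each may have kurtosis $(\log N)/N$. A background of negative sign is covered by $K\to-K$.

**Theorem 3** *Assume (10), and assume that $\mu>\mu_c$ or that some strong source has positive kurtosis. For each output $i$, let $a_i$ be the almost surely unique maximizer over $a\le m$ of*

$$H\Big(\frac{\mu}{1-\mu}\,\kappa_a\,\big(V^{(0)}_{ai}\big)^2\Big). \tag{11}$$

*With probability tending to one, either two of the $a_i$ coincide, or output $i$ extracts source $a_i$ for every $i$.*

**Proof:** Choose $n_0$ with $\tau_{n_0}\in[1,\Lambda)$, and pass to a subsequence on which $\tau_{n_0}\to\tau$. Condition on the entries $g_{ai}$ with $a\le m$, keeping them fixed as $N$ grows. Put $h_{ai}=H(\tau\kappa_ag_{ai}^2)$ for $a\le m$, and $h_{bi}=0$ for $b>m$.

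By Lemma 2, each column of $h$ almost surely has a unique positive maximum. By (7) and continuity, its position is $a_i$ for large $N$. We assume that these positions are distinct. W.h.p.,

$$\max_{b,i}g_{bi}^2\le3\log N,\qquad \|g^Tg/N-I\|\le N^{-1/2}\log N,\qquad \sum_{b>m}\kappa_bg_{bi}^4\ge\Sigma .$$

The last bound follows from Chebyshev's inequality, as the sum has mean $3\Sigma$ and variance $o(\Sigma)$.

*Step 1: decoupling.* Call an iteration *regular* if $\tau_n$, and all entries of $X$ up to that time, are at most $N^{1/100}$ in modulus. By induction in (8), at a regular iteration each column of $X-g$ has $\ell_1$ norm at most $N^{1/20}$. Consequently

$$X^TX/N=I+O(N^{-1/2}\log N),\qquad |Z_{ai}-X_{ai}|\le N^{-1/3}. \tag{12}$$

Moreover, $C$ is a constant times $\tau_nN^{-1}Z^TKZ^{\circ3}$, so $\|C\|=o(1)$ and $\mu_n=\mu$. The bounds in Steps 2 and 3 show inductively that all iterations considered there are regular.

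*Step 2: up to time $n_0+J$, for fixed $J$.* In the background, $\tau_n\kappa_b\log N$ has sum $o(1)$ over these times. Hence $X_{bi}=g_{bi}+o(1)(1+|g_{bi}|)$, and $\sum_{b>m}\kappa_bZ_{bi}^4\ge\Sigma/2$. As long as $S=I$, Lemma 3 keeps the strong entries bounded. Since $\Sigma\to\infty$, induction gives $S=I$ throughout.

Put $Y_{ai}=\tau_n|\kappa_a|X_{ai}^2$. By Lemma 3 and (7), at time $n_0+J$,

$$\log^+Y_{ai}=3^Jh_{ai}+O(1)$$

for all $a$ and $i$ and all large $N$. The constant does not depend on $J$.

*Step 3: separation of the winners.* The signs may now change. By (8) and (12), the variable $\xi=\sqrt{\tau_n|\kappa_a|}\,X_{ai}$ satisfies

$$\xi'=\sqrt\Lambda\,\big(\xi\pm(\xi+e)^3\big),\qquad|e|\le1.$$

For either sign, $\log^+|\xi'|=3\log^+|\xi|+O(1)$. This follows by treating $|\xi|\le4$ and $|\xi|>4$ separately. Therefore, at time $n_0+j$ with $j\ge J$,

$$\log^+Y_{ai}=3^j\big(h_{ai}+O(3^{-J})\big). \tag{13}$$

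For strong sources, (13) controls $X_{ai}$ directly. In the background $\kappa_b$ may be tiny, so we use instead the bound $1+|X_{bi}'|=O\big((1+|X_{bi}|)(1+Y_{bi})\big)$. With (13), it gives

$$\log(1+|X_{bi}|)=O(3^{j-J}+j+\log\log N).$$

By (10), we can choose $j$ so that $T=3^j$ satisfies $\log(\Sigma\log N)\ll T\ll\log N$. Up to time $n_0+j$, all entries and $\tau_n$ are $N^{o(1)}$, which confirms regularity. Take $J$ large in terms of the gaps between the $h_{ai}$. Then, for some $\gamma>0$, at time $n_0+j$,

$$|X_{a_ii}|\ge e^{\gamma T},\qquad |X_{bi}|\le e^{-\gamma T}|X_{a_ii}|\quad(b\ne a_i).$$

*Step 4: capture.* Write the columns as in Lemma 4. Then $\alpha_i\ge e^{\gamma T}/(2\sqrt N)$, while (12) gives $|r_i^Tr_{i'}|=O(N^{-1/2}\log N)$ for $i'\ne i$. So the hypotheses hold with $\epsilon=e^{-\gamma T/2}$. Finally $\mathcal K=O(\Sigma)$, so $\epsilon\mathcal K\to0$. Lemma 4 completes the proof. □

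## 6. EXAMPLES

*The critical step.* At $\mu=\mu_c$, the triple-angle formula gives

$$\Phi(x)=\tfrac43\sinh^2\big(\tfrac12\sqrt{3x}\big).$$

Thus $H(x)=\sqrt{3x}$ for $x>0$. For $x<0$ the hyperbolic sine becomes a bounded sine, and $H(x)=0$.

*Two classes of strong sources.* Under (10), take $m_+$ strong sources of equal positive kurtosis, and $m_-$ of equal negative kurtosis that is $R$ times larger in modulus.

- If $\mu\le\mu_c$, the extracted group lies entirely in the *weaker* class with probability at least $1-\binom E2/m_+-o(1)$, for every fixed $R$.
- If $\mu>\mu_c$, it lies entirely in the *stronger* class with probability at least $1-\binom E2/m_--\delta(R)-o(1)$, where $\delta(R)\to0$ as $R\to\infty$.

The binomial terms bound the probability that two selections coincide. The second statement uses (7) and the fact that $H>0$ almost everywhere.

*A larger kurtosis can lose.* For $\mu>\mu_c$, the function $H$ is unbounded on the negative axis and also has arbitrarily remote zeros there. As the absolute kurtosis of a source opposed to the background increases, its score (11) passes above and below that of any fixed competitor with positive score infinitely often.

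*Choice of parameters.* The local multipliers found in [1] are $1-\mu$ and $1-4\mu$. The constant step with the best local rate for groups is therefore $\mu=2/5$, which is just below $\mu_c$. Local stability and the logarithmic threshold of Theorem 2(b) hold together only for

$$1-1/\sqrt3<\mu<1/2,$$

or $1/\sqrt3<\eta<1$ under the adaptive rule. The value $\eta=0.9$ used in [1] lies in this window. The sources in that experiment all had negative kurtosis, so it could not reveal the transition.

## 7. CONCLUSIONS

We have determined how the algorithm of [1] chooses among sources of both kurtosis signs. For one output and $\mu\le1-1/\sqrt3$, a start of large enough norm fixes the sign of the extracted source, and the choice within that sign is explicit. Above this step, the kurtosis that a lone source of opposite sign needs in order to come out first falls from order $N$ to order $\log N$. For groups, the balance between kurtosis and initial weight is given by the function $H$.

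All results assume exact cumulants and independent components along orthogonal whitened directions. The group law also requires the background condition (10) and distinct selections. Finite samples, general sensor noise, and the outcome when two outputs select the same source remain open.
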